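\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\ks}{d_{\rm K}}

\title{Testing Stochastic Monotonicity with Continuous Labels:\\ Minimax Rates in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real-valued label $Y$ is \textit{stochastically monotone} in a covariate $X$ if $\Prob\{Y>y\mid X=x\}$ is nondecreasing in $x$ for every threshold $y$. We determine, up to logarithmic factors, how many observations are needed to test this assumption against all alternatives at total variation distance at least $\varepsilon$. Nothing is assumed about the law of $Y$, so the model itself cannot be learned in total variation from any finite sample. When $X$ takes $k$ ordered values, the answer is $k^2/\varepsilon^2$. A linear program based on the ranks of the labels estimates the distance to monotonicity from $O(k^2/\varepsilon^2)$ observations. Conversely, every test needs $\Omega(k^2/(\varepsilon^2\log^6k))$ observations, for all $\varepsilon$ below an absolute constant. The same sample size bounds hold when the order is unknown, which amounts to testing whether an optimal ranking exists. For covariates in $[0,1]^d$ and conditional laws that are $\beta$-H\"older in $x$, with $\beta\le1$, the minimax separation rate is $n^{-\beta/(2\beta+d+1)}$ up to logarithmic factors.
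\end{abstract}

\section{Introduction}

Informally, the question studied here is the following. From independent copies of a pair $(X,Y)$, we wish to decide whether larger inputs produce larger outputs, in the sense that raising $x$ raises the probability that $Y$ exceeds any given threshold. For instance, $X$ may be a dose and $Y$ a response, or $X$ the score issued by a predictive model and $Y$ the quantity that it is meant to rank. This property, \textit{stochastic monotonicity}, is the basic assumption of isotonic distributional regression, see \cite{HZG21}, \cite{MD20} and \cite{MMC25}. A natural measure of its failure is the smallest fraction of labels that must be changed to restore it. This is a total variation distance, and it does not depend on the scale on which $Y$ is recorded.

Tests of stochastic monotonicity were developed in \cite{LLW09} and \cite{DE12}. The closest statistical result is that of \cite{CWK21}, whose adaptive test detects certain smooth local alternatives at the optimal rate. These works measure violations on the conditional distribution functions, one threshold at a time. Such violations can be vanishingly small while a constant fraction of the labels needs changing (Remark \ref{rk:small}). For distances of total variation type, we know of results in two special cases only. If $X$ takes two values, the contamination needed to restore the order is a one-sided Kolmogorov distance \cite{ABCM16}, so $O(1/\varepsilon^2)$ observations suffice. If $Y$ is a deterministic function of $X$, the problem is that of testing sortedness \cite{EKKRV00}, and $O(\sqrt{k/\varepsilon})$ uniform observations suffice on any ordered set of $k$ points \cite{FLNRRS02}. Monotonicity of a probability mass function, studied in \cite{ADK15} and \cite{AGPRY19}, is a different property.

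This paper treats the general case, with noisy real-valued labels. The sample complexity turns out to be finite and nearly quadratic in $k$, in contrast with the $\sqrt k$ of the noiseless case. The upper bound is attained by computing the distance to monotonicity of the empirical distribution, even though the latter is typically at total variation distance one from the truth. The lower bound shows that no test improves on this by more than a power of $\log k$. We do not determine the exact power.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:upper} introduces the estimator and bounds its error on an arbitrary finite partial order. Lower bounds are given in section \ref{sec:lower}. Section \ref{sec:ext} deals with unknown orders and continuous covariates. Proofs are collected in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\delta_y$ for the point mass at $y$ and $\I\{\cdot\}$ for indicators. For probability measures $\mu,\nu$ on the line, put
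$$\bar\mu(y)=\mu((y,\infty)),\qquad \ks(\mu,\nu)=\sup_y|\bar\mu(y)-\bar\nu(y)|,\qquad \tv(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|.$$
We write $\mu\preceq\nu$ if $\bar\mu\le\bar\nu$ everywhere.

\subsection{The statistical model}

The covariate $X$ has an arbitrary unknown law $p$ on a partially ordered set $\X$. Until subsection \ref{sec:holder}, $\X$ has $k<\infty$ elements, and $h$ denotes the number of elements in a longest chain. Thus $h=k$ for a total order. Given $X=x$, the label has an arbitrary law $P_x$ on $[0,1]$. Real labels are brought into this interval by an increasing transformation. The family $P=(P_x)$ is called a \textit{kernel}. It is \textit{monotone} if $x\le x'$ implies $P_x\preceq P_{x'}$.

\begin{definition}{\sc (Distance to monotonicity)}
$$\Delta(p,P)=\inf_{Q\ \text{monotone}}\ \int \tv(P_x,Q_x)\,p(dx).$$
\end{definition}

By maximal coupling, $\Delta$ is the infimum of $\Prob\{Y'\ne Y\}$ over all randomized relabellings $Y'$ that are stochastically monotone in $X$. Allowing the law of $X$ to change as well would alter the distance by a factor of at most two, by the triangle inequality.

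\subsection{The testing problem}

From $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, we test
$$\mathcal H_0:\ P\text{ is monotone}\qquad\text{against}\qquad \mathcal H_1:\ \Delta(p,P)\ge\varepsilon .$$
A possibly randomized test \textit{succeeds} if it errs with probability at most $1/3$ at every $(p,P)$ in either hypothesis. The \textit{sample complexity} $n(\X,\varepsilon)$ is the least $n$ for which some test succeeds.

\begin{remark}{\sc (On testing by learning)}
No sample size allows $P$ to be learned in total variation, even for $k=1$. Indeed, $o(\sqrt M)$ observations cannot distinguish the uniform law on $M$ points from the uniform law on a random half of them. For the same reason, independence of $X$ and $Y$ cannot be tested in total variation when $k=2$.
\end{remark}

\section{Estimating the distance to monotonicity}\label{sec:upper}

\subsection{Stability and regularization}

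The functional $\Delta$ is clearly Lipschitz for total variation. Our first result is that it is also Lipschitz for the much weaker Kolmogorov distance, with a constant governed by the height of the order.

\begin{proposition}\label{prop:stab}
For every $p$ and all kernels $P,P'$,
$$|\Delta(p,P)-\Delta(p,P')|\le 2(h-1)\max_{x\in\X}\ks(P_x,P'_x).$$
\end{proposition}

Applying this directly to empirical distribution functions costs $k^3/\varepsilon^2$ observations for a total order with uniform $p$. We save a factor $k$ by using both Lipschitz properties. Changing a small part of an empirical measure brings it much closer to the truth in Kolmogorov distance.

\begin{lemma}\label{lem:reg}
Let $\widehat\mu$ be the empirical measure of $N\ge1$ independent draws from $\mu$. For every $\eta>0$ and every integer $M\ge2$, there is a random probability measure $\widetilde\mu$, on a possibly enlarged probability space, such that
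$$\ks(\widetilde\mu,\mu)\le\eta+\frac1M\quad\text{a.s.}\qquad\text{and}\qquad \E\,\tv(\widetilde\mu,\widehat\mu)\le\frac1{2N\eta}.$$
\end{lemma}

The lemma is a finite-sample counterpart of the $1/\eta$ growth of the truncated variation of Brownian motion \cite{LM13}, and is related to taut strings \cite{DK01}. Its proof uses the classical quadratic drift argument for a queue with a finite buffer. The measure $\widetilde\mu$ depends on $\mu$ and is used only in the analysis.

\subsection{The minimal relabelling statistic}

Let $N_x$ be the number of observations with $X_i=x$, let $\widehat p(x)=N_x/n$, and let $\widehat P_x$ be the empirical law of their labels. If $N_x=0$, then $\widehat P_x$ is arbitrary. Our estimator is $\widehat\Delta_n=\Delta(\widehat p,\widehat P)$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{center}{\sc The Minimal Relabelling Test}\end{center}
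\begin{enumerate}
\item {\bf Input.} The sample and $\varepsilon$. Let $y_1<\dots<y_m$ be the distinct labels.
\item {\bf Linear program.} Compute
$$\widehat\Delta_n=\min_q\ \sum_{x\in\X}\widehat p(x)\sum_{j=1}^m\big(\widehat P_x(\{y_j\})-q_{x,j}\big)_+$$
over probability vectors $(q_{x,j})_{j\le m}$ that satisfy $\sum_{j\ge i}q_{x,j}\le\sum_{j\ge i}q_{x',j}$ for all $x\le x'$ and all $i$.
\item {\bf Output.} Reject $\mathcal H_0$ if $\widehat\Delta_n>\varepsilon/2$.
\end{enumerate}
\end{minipage}}
\end{center}

The restriction to observed labels loses nothing. Rounding down to the nearest $y_j$, and up to $y_1$ below $y_1$, preserves monotonicity, fixes the observations and contracts $\tv$. In particular, $\widehat\Delta_n$ depends on the labels only through their ranks, and is computable in time polynomial in $n$ and $k$.

\begin{theorem}\label{thm:upper}
For every $(p,P)$ we have $\E|\widehat\Delta_n-\Delta(p,P)|\le3\sqrt{kh/n}$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
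$$|\widehat\Delta_n-\Delta(p,P)|\le3\sqrt{\frac{kh}n}+\sqrt{\frac{2\log(1/\alpha)}n}.$$
Consequently, the test above succeeds whenever $n\ge100\,kh/\varepsilon^2$.
\end{theorem}

\section{Lower bounds for testing stochastic monotonicity}\label{sec:lower}

Consider the grid $\X_{b,d}=\{0,\ldots,b-1\}^d$ with the coordinatewise order. Here $k=b^d$ and $h\le db$. The next result shows that Theorem \ref{thm:upper} is nearly optimal on grids of any fixed dimension, even for testing alone.

\begin{theorem}\label{thm:lower}
For each $d\ge1$ there are $c,\varepsilon_0,b_0>0$ such that, for all $b\ge b_0$ and $0<\varepsilon\le\varepsilon_0$,
$$\frac{c\,b^{d+1}}{\varepsilon^2(\log b)^{3d+3}}\ \le\ n(\X_{b,d},\varepsilon)\ \le\ \left\lceil\frac{100\,d\,b^{d+1}}{\varepsilon^2}\right\rceil .$$
In particular, for a total order on $k$ points, the sample complexity is $O(k^2/\varepsilon^2)$ and $\Omega(k^2/(\varepsilon^2\log^6k))$.
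\end{theorem}

The lower bound holds even if $p$ is known to be uniform and $Y$ takes only $b+2$ values. It follows from a more precise statement.

\begin{proposition}\label{prop:priors}
For each $d\ge1$ there are $c,C,\varepsilon_0,b_0>0$ with the following property. Let $b\ge b_0$ and $0<\varepsilon\le\varepsilon_0$, and let $p$ be uniform on $\X_{b,d}$. There are random kernels $P^0,P^1$, supported on a fixed set of $b+2$ labels, such that:
\begin{enumerate}
\item With probability at least $1-1/b$, the kernel $P^0$ is monotone and $\max_{x,x'}\tv(P^0_x,P^0_{x'})\le C\varepsilon$.
\item With probability at least $1-1/b$, we have $\Delta(p,P^1)\ge\varepsilon$ and $\max_{x,x'}\tv(P^1_x,P^1_{x'})\le C\varepsilon$.
\item If $n\le c\,b^{d+1}/(\varepsilon^2(\log b)^{3d+3})$, the laws of the $n$-sample, averaged over $P^0$ and over $P^1$, are within total variation distance $1/10$.
\end{enumerate}
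\end{proposition}

The monotone kernels in this construction consist of a fixed background and a rough random measure that slides upwards as $x$ increases. Under the alternative, the sliding measure is signed, and the background hides its negative part. The sliding measure is redrawn on cubes of polylogarithmic side, so that little can be learned about any one of its weights. The main difficulty is that a competitor $Q$ can cheaply transfer slack in the order constraints from one value of $x$ to another. The alternative must therefore violate them by more than the total slack available.

The weights are drawn from priors with matching moments. This method comes from \cite{LNS99} and \cite{CL11}, and was applied to shape constraints in \cite{JN02} and \cite{AGPRY19}. To cover constant $\varepsilon$, we need priors whose mean stays bounded as the number of matched moments grows. We obtain them by a change of measure in the manner of \cite{WY19}.

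\begin{lemma}\label{lem:moments}
Let $J\ge1$ be an integer and $T=1+8J^2$. There are finitely supported probability measures $\pi_0$ on $[0,T]$ and $\pi_1$ on $[-1,T]$ with the same first $J$ moments, with common mean $a\in[0,2]$, and with $\pi_1(\{-1\})\ge1/3$.
\end{lemma}

\begin{remark}\label{rk:small}{\sc (On thresholdwise violations)}
Formula \eqref{eq:S} below shows that the alternatives satisfy $\bar P^1_x(y)-\bar P^1_{x'}(y)=O(\varepsilon\log^3b/b)$ whenever $x\le x'$ and this difference is positive. Their distance $\varepsilon$ to monotonicity thus comes from many tiny violations, spread over all thresholds.
\end{remark}

\section{Unknown orders and continuous covariates}\label{sec:ext}

\subsection{Testing whether an optimal ranking exists}

Let $\X$ now be an unordered set of $k$ points. Following \cite{CA17}, call a scoring function $f:\X\to\mathbb R$ \textit{optimal} if, for every $y$, $\bar P_x(y)<\bar P_{x'}(y)$ implies $f(x)<f(x')$. Such a function exists exactly when the laws $P_x$ are pairwise comparable for $\preceq$. This is the finite version of the first equivalence in Proposition 1 of \cite{CA17}. Necessity is immediate, and for sufficiency one takes the conditional mean.

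The distance to this property is $\Delta^*(p,P)$, the minimum of $\Delta(p,P)$ over all total orders of $\X$. Let $n^*(k,\varepsilon)$ be the sample complexity of testing the existence of an optimal scoring function against $\Delta^*\ge\varepsilon$.

\begin{theorem}\label{thm:unknown}
The error bounds of Theorem \ref{thm:upper}, with $h=k$, hold for $\Delta^*(\widehat p,\widehat P)$ as an estimator of $\Delta^*(p,P)$. There are absolute constants $c,\varepsilon_0,k_0>0$ such that, for $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$,
$$\frac{c\,k^2}{\varepsilon^2\log^6k}\le n^*(k,\varepsilon)\le\left\lceil\frac{100\,k^2}{\varepsilon^2}\right\rceil.$$
\end{theorem}

Knowing the order therefore changes the sample complexity by at most a polylogarithmic factor. We do not claim that $\Delta^*(\widehat p,\widehat P)$ can be computed in polynomial time.

\subsection{Minimax separation rates on the cube}\label{sec:holder}

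Let $\X=[0,1]^d$ with the coordinatewise order. As in work on conditional independence testing \cite{NBW21}, we impose regularity in $x$ in total variation. For some $\beta\in(0,1]$ and $L>0$,
\begin{equation}\label{eq:holder}
\tv(P_x,P_{x'})\le L\|x-x'\|_\infty^\beta\qquad\text{for all }x,x'\in[0,1]^d .
\end{equation}
The law $p$ remains arbitrary, and no regularity in $y$ is required. Let $\varepsilon_n$ be the infimum of those $\varepsilon$ for which some test based on $n$ observations succeeds, both hypotheses being restricted to \eqref{eq:holder}.

\begin{theorem}\label{thm:holder}
There are $c,C>0$, depending only on $(d,\beta,L)$, such that for all large $n$,
$$c\,\big(n(\log n)^{3d+3}\big)^{-\frac{\beta}{2\beta+d+1}}\ \le\ \varepsilon_n\ \le\ C\,n^{-\frac{\beta}{2\beta+d+1}} .$$
The upper bound is attained in polynomial time, by binning $X$ and computing $\widehat\Delta_n$.
\end{theorem}

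The exponent is that of estimating a $\beta$-H\"older function of $d+1$ variables, although regularity is assumed in only $d$ of them. For one Lipschitz covariate, the rate is $n^{-1/4}$.

\begin{remark}{\sc (Adaptation)}
For $d=1$, binning preserves $\Delta=0$ whatever $p$ is. Reject if, for some $b\in\{2,4,8,\ldots\}$ with $b\le n$, the statistic based on $b$ bins exceeds $(3b+\sqrt{2\log(3b)})/\sqrt n$. By Theorem \ref{thm:upper}, the level is at most $\sum_b1/(3b)\le1/3$, with no regularity under $\mathcal H_0$. By \eqref{eq:bin} below, applied with $b\asymp n^{1/(2\beta+2)}$, this test attains the upper bound of Theorem \ref{thm:holder} without knowing $\beta$ or $L$.
\end{remark}

\section{Conclusion}

Stochastic monotonicity can be tested in total variation without any assumption on the labels. On a total order of $k$ points, known or not, the cost is $k^2/\varepsilon^2$ observations up to logarithmic factors, and estimating the distance costs essentially no more than testing. The same arguments give the minimax exponent for H\"older conditional laws in every dimension. The exact logarithmic factors, smoothness $\beta>1$, and efficient computation for an unknown order remain open.

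\section*{Appendix - Technical Proofs}

\subsection*{Proof of Proposition \ref{prop:stab}}

Put $\eta=\max_x\ks(P_x,P'_x)$ and let $Q$ be monotone. Fix $x$. Generate $Y\sim P_x$ and $Y'\sim P'_x$ by applying the two quantile functions to the same uniform variable. Then, for every $y$,
$$\Prob\big\{\I\{Y>y\}\ne\I\{Y'>y\}\big\}=|\bar P_x(y)-\bar P'_x(y)|\le\eta .$$
Given $Y$, generate $V\sim Q_x$ so that $\Prob\{V\ne Y\}=\tv(P_x,Q_x)$. Set $V'=Y'$ on $\{V=Y\}$ and $V'=V$ elsewhere, and let $R_x$ be the law of $V'$. We have $V'\ne Y'$ only if $V\ne Y$. Moreover, a threshold separates $V$ from $V'$ only if it separates $Y$ from $Y'$. Therefore
$$\tv(P'_x,R_x)\le\tv(P_x,Q_x),\qquad \ks(R_x,Q_x)\le\eta .$$
In particular, $\bar R_x\le\bar R_{x'}+2\eta$ whenever $x<x'$.

Let $r(x)\in\{0,\ldots,h-1\}$ be the size of a longest chain strictly below $x$, and define
$$Q'_x=\frac{R_x+2\eta\,r(x)\,\delta_1+2\eta\,(h-1-r(x))\,\delta_0}{1+2\eta(h-1)} .$$
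For $y\in[0,1)$, we have $\bar Q'_x(y)=(\bar R_x(y)+2\eta r(x))/(1+2\eta(h-1))$. Since $x<x'$ implies $r(x')\ge r(x)+1$, the kernel $Q'$ is monotone. Also $\tv(Q'_x,R_x)\le2\eta(h-1)$, so that
$$\tv(P'_x,Q'_x)\le\tv(P_x,Q_x)+2\eta(h-1).$$
Integrate over $x$, take the infimum over $Q$, and exchange the roles of $P$ and $P'$.\qed

\subsection*{Proof of Lemma \ref{lem:reg}}

Represent the sample as the image of a uniform sample under the quantile function of $\mu$. This map increases neither $\tv$ nor $\ks$, so we may assume that $\mu$ is uniform on $(0,1)$.

Split the interval into $M$ equal bins, with empirical masses $\xi_1,\ldots,\xi_M$. Set $W_0=0$. Recursively, let $W_j$ be the projection onto $[-\eta,\eta]$ of
$$W_j^\circ=W_{j-1}+\xi_j-1/M,$$
and let $O_j=|W_j^\circ-W_j|$. Since $O_j>0$ forces $|W_j|=\eta$,
\begin{equation}\label{eq:drift}
(W_j^\circ)^2=(|W_j|+O_j)^2\ge W_j^2+2\eta O_j .
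\end{equation}
The variable $W_{j-1}$ is a nondecreasing function of $\xi_1,\ldots,\xi_{j-1}$. Given $N\xi_j=r$, the other $N-r$ points are independent and uniform outside bin $j$. Hence $\E[W_{j-1}\mid\xi_j]$ is nonincreasing in $\xi_j$, which gives $\E[W_{j-1}(\xi_j-1/M)]\le0$. As ${\rm Var}(\xi_j)\le1/(MN)$, we obtain $\E(W_j^\circ)^2\le\E W_{j-1}^2+1/(MN)$. Summing \eqref{eq:drift} over $j$ yields
\begin{equation}\label{eq:overflow}
\E\sum_{j=1}^MO_j\le\frac1{2N\eta}.
\end{equation}

Put $\xi'_j=W_j-W_{j-1}+1/M$. These numbers are nonnegative, because $W_j\ge\min(\eta,W_j^\circ)\ge W_{j-1}-1/M$. They satisfy $|\xi'_j-\xi_j|=O_j$, and their partial sums are $j/M+W_j$. Their total differs from $1$ by $|W_M|\le\sum_jO_j$. If the total is less than $1$, add the deficit to the last bin. If it is greater, truncate the partial sums at $1$. This gives a probability vector $\xi''$ whose $j$th partial sum is within $\eta$ of $j/M$, and which satisfies $\sum_j|\xi''_j-\xi_j|\le2\sum_jO_j$.

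Define $\widetilde\mu$ by rescaling $\widehat\mu$ within each bin $j$ to mass $\xi''_j$. In an empty bin, put this mass at the midpoint. Then $\ks(\widetilde\mu,\mu)\le\eta+1/M$ and $\tv(\widetilde\mu,\widehat\mu)\le\sum_jO_j$. Now use \eqref{eq:overflow}.\qed

\subsection*{Proof of Theorem \ref{thm:upper}}

Condition on $X_1,\ldots,X_n$. If $N_x\ge1$, let $\widetilde P_x$ be given by Lemma \ref{lem:reg} applied to $\widehat P_x$. Otherwise let $\widetilde P_x=P_x$. Pass successively from $(\widehat p,\widehat P)$ to $(\widehat p,\widetilde P)$, to $(\widehat p,P)$ and to $(p,P)$. Using Proposition \ref{prop:stab} for the middle step, we get
\begin{equation}\label{eq:three}
|\widehat\Delta_n-\Delta(p,P)|\le\sum_x\frac{N_x}n\tv(\widehat P_x,\widetilde P_x)+2(h-1)\Big(\eta+\frac1M\Big)+\tv(\widehat p,p).
\end{equation}
The first term has expectation at most $k/(2n\eta)$. The last has expectation at most $\frac12\sum_x\sqrt{p(x)/n}\le\frac12\sqrt{k/n}$. Letting $M\to\infty$ and optimizing over $\eta$ gives
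$$\E|\widehat\Delta_n-\Delta(p,P)|\le2\sqrt{k(h-1)/n}+\tfrac12\sqrt{k/n}\le3\sqrt{kh/n}.$$

Next, $\widehat\Delta_n$ is the infimum, over monotone $Q$, of the total variation distance between the joint empirical measure and $\widehat p(dx)Q_x(dy)$. Replacing one observation moves each of these two measures by at most $1/n$. It thus changes $|\widehat\Delta_n-\Delta(p,P)|$ by at most $2/n$, and the bounded differences inequality gives the deviation bound. For $\alpha=1/3$, this bound is less than $5\sqrt{kh/n}$, which proves the last assertion.\qed

\subsection*{Proof of Lemma \ref{lem:moments}}

Consider the Chebyshev polynomial of degree $J$ for the interval $[1,T]$. Lagrange interpolation at its $J+1$ extremal points gives a signed measure $\sigma$ on these points such that $\int r\,d\sigma=r(-1)$ for every polynomial $r$ of degree at most $J$. The weights of $\sigma$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial. So the total mass $\|\sigma\|$ of $|\sigma|$ equals the absolute value of that polynomial at $-1$:
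$$\|\sigma\|=\cosh\Big(J\,{\rm arccosh}\Big(1+\frac1{2J^2}\Big)\Big)\le\cosh1<2 .$$
Define
$$\omega=\delta_{-1}-\delta_0+\int t^{-1}(\delta_t-\delta_0)\,\sigma(dt).$$
If $q$ has degree at most $J$, then taking $r(t)=(q(t)-q(0))/t$ gives $\int q\,d\omega=q(-1)-q(0)+r(-1)=0$. In particular, the positive and negative parts $\omega^+,\omega^-$ have the same mass $z$. Since $\omega(\{-1\})=1$ and $\|\omega\|\le6$, we have $1\le z\le3$. Take $\pi_1=\omega^+/z$ and $\pi_0=\omega^-/z$. Then $\pi_0$ lives on $[0,T]$, $\pi_1(\{-1\})\ge1/3$, and $a=\int t\,d\pi_0\le\|\sigma\|\le2$.\qed

\subsection*{Proof of Proposition \ref{prop:priors}}

Throughout, $b$ is large in terms of $d$. We use the integer labels $0,\ldots,b+1$ and allow competitors $Q$ on the whole real line, so the labels can be rescaled into $[0,1]$ afterwards. Put
$$\rho=576\,\varepsilon,\qquad s=\rho/b,\qquad J=\lceil2(d+3)\log_2b\rceil,\qquad T=1+8J^2,$$
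and choose $\varepsilon_0$ so that $\rho\le1/(24d)$. Let $\pi_0,\pi_1,a$ be as in Lemma \ref{lem:moments}. Let $\ell$ be the least multiple of $10$ above $C_0T\log b$, where $C_0=C_0(d)$ is large, and put $A=\ell/60$. Thus $\ell\asymp\log^3b$.

\medskip\noindent{\bf Step 1: the kernels.}
A \textit{period} is a set $\{q\ell,\ldots,q\ell+\ell-1\}$ with $q\in\mathbb Z$. Let $I$ be the union of the periods that meet $[-b,db]$. For $x\in\X_{b,d}$, let $g(x)=(\lfloor x_1/\ell\rfloor,\ldots,\lfloor x_d/\ell\rfloor)$ be the index of its cube. Write $|x|$ for the sum of the coordinates of a vector $x$.

For each cube $g$ and each $i\in I$, draw independent weights $\tau_{g,i}$, from $\pi_0$ for $P^0$ and from $\pi_1$ for $P^1$. There are at most $b^{d+2}$ weights. Define
$$Z_g(i)=\sum_{j=\ell\lfloor i/\ell\rfloor}^{i-1}(\tau_{g,j}-a),\qquad G_g(i)=ai+Z_g(i)+A\lfloor i/\ell\rfloor .$$
Thus $Z_g$ is a centered walk, reset to zero at the start of each period. The increments of $G_g$ are
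\begin{equation}\label{eq:D}
D_g(i)=G_g(i+1)-G_g(i)=\begin{cases}\tau_{g,i}&\text{if }\ell\nmid i+1,\\ a+A-Z_g(i)&\text{if }\ell\mid i+1.\end{cases}
\end{equation}

Under either prior, a weight has mean $a$, satisfies $|\tau-a|\le T+1$, and has variance at most $\E(\tau+1)^2\le3(T+1)$. Bernstein's inequality gives $\Prob\{|Z_g(i)|>A/2\}\le2e^{-c_0\ell/T}$ for an absolute constant $c_0>0$. For $C_0$ large, it follows that
\begin{equation}\label{eq:bern}
\Prob\Big\{\max_{g,i}|Z_g(i)|>A/2\Big\}\le b^{-d-3}.
\end{equation}
This also holds if some weights are drawn from $\pi_0$ and the others from $\pi_1$.

Let $\mathcal G$ be the event $\{\max_{g,i}|Z_g(i)|\le A\}$. On $\mathcal G$, define $P_x$ by its tail probabilities at $y=0,\ldots,b$:
\begin{equation}\label{eq:S}
\bar P_x(y)=\frac34-\frac y{2b}+sH_x(y),\qquad H_x(y)=G_{g(x)}(|x|-y)+2A\,|g(x)| .
\end{equation}
Off $\mathcal G$, use the same formula with $s=0$.

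On $\mathcal G$ we have $D_g\ge-1$ and $|H_x(y)|\le2db+db/20+2A\le3db$. The labels $0$ and $b+1$ therefore have mass at least $1/4-3d\rho\ge1/8$. A label $y\in\{1,\ldots,b\}$ has mass $1/(2b)+sD_{g(x)}(|x|-y)$. So \eqref{eq:S} defines a probability measure, and every label has mass at least $1/(4b)$.

Moreover, since $|D_g|\le D_g+2$,
$$\sum_{y=1}^b|D_{g(x)}(|x|-y)|\le H_x(0)-H_x(b)+2b\le8db .$$
Hence $P_x$ is within total variation $s(8db+6db)/2=7d\rho$ of the law obtained with $s=0$. This gives the bounds on $\tv(P_x,P_{x'})$ in assertions 1 and 2.

\medskip\noindent{\bf Step 2: the null hypothesis.}
Let $x'$ be obtained from $x$ by increasing one coordinate by $1$. Put $i=|x|-y$, $g=g(x)$ and $g'=g(x')$. If $g'=g$, which we call an \textit{inner step}, then on $\mathcal G$,
\begin{equation}\label{eq:inner}
\bar P_{x'}(y)-\bar P_x(y)=sD_g(i).
\end{equation}
Otherwise we have a \textit{boundary step}, and the difference equals
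$$s\big(a+Z_{g'}(i+1)-Z_g(i)+A\,\I\{\ell\mid i+1\}+2A\big).$$
On $\mathcal G$, a boundary step therefore satisfies
\begin{equation}\label{eq:boundary}
0\le\bar P_{x'}(y)-\bar P_x(y)\le6As=\ell s/10 .
\end{equation}
Under $\pi_0$, \eqref{eq:D} shows that $D_g\ge0$ on $\mathcal G$. So $P^0$ is monotone, and assertion 1 holds.

\medskip\noindent{\bf Step 3: the alternative.}
Let the weights have law $\pi_1$. Split each period into \textit{windows} of $10$ consecutive integers. For a given $g$, call a window \textit{marked} if it contains an $i$ with $D_g(i)=-1$. We claim that, with probability at least $1-1/b$, the event $\mathcal G$ holds and, for every $g$ and every period in $I$,
\begin{equation}\label{eq:unmarked}
\sum_{i\text{ in unmarked windows of the period}}(1+D_g(i))\le\ell/4 .
\end{equation}
On $\mathcal G$, the last window of a period contributes at most $10+10a+2A\le\ell/12$. The contributions of the other windows are independent and lie in $[0,10(T+1)]$. Each has mean at most $10(1+a)(2/3)^9\le10/12$, so their sum has mean at most $\ell/12$. By Chernoff's bound, the sum exceeds $\ell/6$ with probability at most $\exp(-\ell/(360(T+1)))$. For $C_0$ large, a union bound and \eqref{eq:bern} prove the claim.

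Fix such a realization and any monotone kernel $Q$. Consider a line of the grid in the first coordinate direction, and index its points by their first coordinate $r=0,\ldots,b-1$. Put
$$e_r=\tv(P_r,Q_r),\qquad \bar e=\frac1b\sum_re_r,\qquad E_r=\bar Q_r-\bar P_r,\qquad B_r=E_{r+1}-E_r .$$
We will show that $\bar e\ge\varepsilon$. We use three facts:
\begin{equation}\label{eq:facts}
|E_r|\le e_r,\qquad \sum_{y=1}^{b-1}|B_r(y+1)-B_r(y)|\le2(e_r+e_{r+1}),\qquad B_r\ge-(\bar P_{r+1}-\bar P_r).
\end{equation}
The first two follow from the definition of total variation, and the third from the monotonicity of $Q$.

Consider an inner step from $r$ to $r+1$, starting at the point $x$. As $y$ runs over $1,\ldots,b$, the index $i=|x|-y$ runs over $b$ consecutive integers. They form at most $b/\ell$ full periods and at most two partial ones. By \eqref{eq:inner} and \eqref{eq:facts},
\begin{equation}\label{eq:pointwise}
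B_r(y)\ge s-s(1+D_g(i)).
\end{equation}
In a marked window of a full period, $B_r$ is at least $s$ at one point. Throughout that window, it is then at least $s$ minus its variation over the window. For all other indices we use \eqref{eq:pointwise}. The terms $1+D_g(i)$ are nonnegative and sum to $\ell+a\ell+A\le4\ell$ over a period, so the partial periods contribute at most $8\ell$ to their sum. With \eqref{eq:unmarked} and \eqref{eq:facts}, we obtain, for $b\ge32\ell$,
\begin{equation}\label{eq:innersum}
\sum_{y=1}^bB_r(y)\ge s\Big(b-\frac b4-8\ell\Big)-20(e_r+e_{r+1})\ge\frac\rho2-20(e_r+e_{r+1}).
\end{equation}
For a boundary step, \eqref{eq:boundary} and \eqref{eq:facts} give instead
\begin{equation}\label{eq:boundarysum}
\sum_{y=1}^bB_r(y)\ge-\ell\rho/10 .
\end{equation}

Choose $r_1$ among the first $\lceil b/4\rceil$ points of the line and $r_2$ among the last $\lceil b/4\rceil$, with $e_{r_1},e_{r_2}\le4\bar e$. Then $R=r_2-r_1\ge b/3$, and at most $R/\ell+1\le2R/\ell$ of the steps between them are boundary steps. Summing \eqref{eq:innersum} and \eqref{eq:boundarysum} over $r_1\le r<r_2$ and telescoping gives
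$$8b\bar e\ \ge\ \sum_{y=1}^b\big(E_{r_2}(y)-E_{r_1}(y)\big)\ \ge\ \frac{R\rho}2-\frac{2R}\ell\Big(\frac\rho2+\frac{\ell\rho}{10}\Big)-40b\bar e\ \ge\ \frac{b\rho}{12}-40b\bar e .$$
Thus $\bar e\ge\rho/576=\varepsilon$. Averaging over the lines proves assertion 2.

\medskip\noindent{\bf Step 4: indistinguishability.}
It suffices to treat the largest $n$ allowed in assertion 3. First let the sample size be Poisson with mean $2n$. Given the weights, the counts of the cells $(x,y)$ are then independent Poisson variables with means $2nb^{-d}P_x(\{y\})$.

We switch the priors of the weights from $\pi_0$ to $\pi_1$ one at a time. Consider the switch of $\tau_{g,i}$, and condition on all the other weights. Call them \textit{safe} if $\mathcal G$ holds for every value $t\in[-1,T]$ of $\tau_{g,i}$. Since $T+1\le A/2$, they are safe with probability at least $1-b^{-d-3}$, by \eqref{eq:bern}.

Suppose that they are safe. The value $t$ affects only the at most $\ell^d$ points $x$ of the cube $g$. For each of these, it adds $st$ to $\bar P_x(y)$ on a possibly empty interval of thresholds $y$, and so it changes the masses of at most two labels. The Poisson means are therefore of the form $\lambda_{x,y}+tu_{x,y}$. Here $\lambda_{x,y}\ge2nb^{-d}/(4b)$, $|u_{x,y}|\le2nb^{-d}s$, and at most $2\ell^d$ of the $u_{x,y}$ are nonzero. Hence
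$$\gamma:=\sum_{x,y}\frac{u_{x,y}^2}{\lambda_{x,y}}\le\frac{16\,\ell^dn\rho^2}{b^{d+1}} .$$
Since $\ell^dT^2/J\asymp(\log b)^{3d+3}$, choosing $c$ small ensures that $\gamma T^2\le J/(2e)$.

Let $\Lambda_t$ be the likelihood ratio of the counts at value $t$ with respect to value $0$, and let $\E_0$ denote expectation at value $0$. The Poisson generating function gives $\E_0[\Lambda_t\Lambda_{t'}]=e^{\gamma tt'}$. As the first $J$ moments match,
$$\E_0\Big(\int\Lambda_t\,d(\pi_1-\pi_0)\Big)^2=\sum_{j>J}\frac{\gamma^j}{j!}\Big(\int t^j\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{j>J}\Big(\frac{e\gamma T^2}j\Big)^j\le4\cdot2^{-J}.$$
By the Cauchy--Schwarz inequality, the two conditional mixtures are within total variation $2^{-J/2}\le b^{-d-3}$.

Each switch thus costs at most $2b^{-d-3}$, and all of them together cost at most $2/b$. The Poisson sample has fewer than $n$ points with probability at most $2/n$. Putting it in random order and keeping the first $n$ points shows that the two laws of the $n$-sample are within $2/b+4/n$. This is at most $1/10$ for large $b$.\qed

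\subsection*{Proof of Theorem \ref{thm:lower}}

The upper bound is Theorem \ref{thm:upper}. For the lower bound, use Proposition \ref{prop:priors}. A successful test rejects with probability at most $1/3+1/b$ under $P^0$, and at least $2/3-1/b$ under $P^1$. For large $b$ these differ by more than $1/10$, so $n$ must exceed the bound in assertion 3.\qed

\subsection*{Proof of Theorem \ref{thm:unknown}}

The right-hand side of \eqref{eq:three}, with $h=k$, is the same random variable for every total order. It therefore also bounds $|\Delta^*(\widehat p,\widehat P)-\Delta^*(p,P)|$. The bounded differences argument is unchanged. This proves the upper bounds.

For the lower bound, take the kernels of Proposition \ref{prop:priors} with $d=1$ and $b=k$, before rescaling. Replace each kernel $P$ by
$$P^\sharp_x=\tfrac12P_x+\tfrac12\delta_{b+2+x}.$$
A sample from $P^\sharp$ can be simulated from a sample from $P$, so assertion 3 still holds. If $P$ is monotone, then so is $P^\sharp$. Step 3 above uses the kernel only through the differences $\bar P_{r+1}(y)-\bar P_r(y)$ for $1\le y\le b$, and these are now halved. It thus gives $\Delta(p,P^\sharp)\ge\varepsilon/2$ under the alternative, for the natural order, with probability at least $1-1/b$.

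It remains to show that $\Delta(p,P^\sharp)\le4\Delta^*(p,P^\sharp)$. Let $Q$ be a kernel whose laws are pairwise comparable, and let $e_x=\tv(P^\sharp_x,Q_x)$. Call $x$ \textit{good} if $e_x<1/4$. If $x<x'$ are good, then
$$\bar Q_x(b+2+x)<1/4<\bar Q_{x'}(b+2+x),$$
so comparability forces $Q_x\preceq Q_{x'}$. At every other point, replace $Q_x$ by its value at the nearest good point to the left, or at the first good point if there is none to the left. If no point is good, use any constant kernel. The result is monotone for the natural order, and its error at each $x$ is at most $4e_x$. Hence $\Delta^*(p,P^\sharp)\ge\varepsilon/8$ under the alternative. Rescale $\varepsilon$ and conclude as for Theorem \ref{thm:lower}.\qed

\subsection*{Proof of Theorem \ref{thm:holder}}

\noindent{\bf Upper bound.}
Split $[0,1]^d$ into $b^d$ equal cells, ordered as $\X_{b,d}$. Let $p^b$ be the law of the cell of $X$, and let $P^b_z$ be the law of $Y$ given cell $z$. For a cell of probability zero, use the value of $P$ at its center. By \eqref{eq:holder} and convexity, $\tv(P^b_z,P_x)\le Lb^{-\beta}$ for every $x$ in cell $z$.

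A monotone kernel on the grid extends to a piecewise constant monotone kernel on the cube. Therefore
\begin{equation}\label{eq:bin}
\Delta(p^b,P^b)\ge\Delta(p,P)-Lb^{-\beta}.
\end{equation}
If $P$ is monotone, its values at the cell centers show that $\Delta(p^b,P^b)\le Lb^{-\beta}$. Put $\theta=Lb^{-\beta}+5\sqrt{db^{d+1}/n}$, and reject when the statistic of the binned sample exceeds $\theta$. By Theorem \ref{thm:upper}, this test succeeds for $\varepsilon\ge2\theta$. Take $b=\lceil n^{1/(2\beta+d+1)}\rceil$.

\medskip\noindent{\bf Lower bound.}
Let $V$ be uniform on $[-1/4,1/4]^d$. For $u\in[0,1]^d$, define $\chi(u)\in\X_{b,d}$ by taking $\lfloor bu_j+V_j\rfloor$ in each coordinate and projecting onto $[0,b-1]$. For a kernel $P$ on the grid, put $P^\circ_u=\E_VP_{\chi(u)}$. We need four properties of this interpolation.
\begin{enumerate}
\item If $U$ is uniform on the cube and independent of $V$, then $\chi(U)$ is uniform on the grid. Given a grid observation $(X,Y)$, draw $U$ from its conditional law given $\chi(U)=X$. The pair $(U,Y)$ has uniform covariate and kernel $P^\circ$. This simulation does not depend on $P$.
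\item For fixed $V$, the map $\chi$ is nondecreasing. So $P^\circ$ is monotone if $P$ is.
\item For $v\in(1/4,3/4)^d$, we have $P^\circ_{(x+v)/b}=P_x$. If $Q$ is monotone on the cube, then $x\mapsto Q_{(x+v)/b}$ is monotone on the grid. Integrating over $v$ shows that, with uniform covariates, the distance of $P^\circ$ to monotonicity is at least $2^{-d}$ times that of $P$.
\item We have $\Prob\{\chi(u)\ne\chi(u')\}\le\min(1,2db\|u-u'\|_\infty)$. So $\max_{x,x'}\tv(P_x,P_{x'})\le C\varepsilon$ implies
$$\tv(P^\circ_u,P^\circ_{u'})\le C\varepsilon\,(2db)^\beta\,\|u-u'\|_\infty^\beta .$$
\end{enumerate}
Apply this to the kernels of Proposition \ref{prop:priors} with $\varepsilon=c_1b^{-\beta}$, where $c_1$ is small enough that $\varepsilon\le\varepsilon_0$ and \eqref{eq:holder} holds. Choose
$$b=\Big\lceil C_1\big(n(\log n)^{3d+3}\big)^{1/(2\beta+d+1)}\Big\rceil .$$
For $C_1$ large and all large $n$, the condition in assertion 3 is met. As in the proof of Theorem \ref{thm:lower}, no test succeeds at separation $2^{-d}c_1b^{-\beta}$, which is the stated bound.\qed

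\end{document}
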